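# Model Replacement at the Optimal Rate: Asynchronous Federated Learning without a Slowest-Client Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning (AFL) lets a server proceed without waiting for slow clients, at the price of aggregating outdated information. MR.AsyncFL limits this information by replacing each client's cached model with its newest upload. Its known guarantee is $\mathcal O(T^{-1/4})$, for bounded gradients, $T=N^2$ uploads from $N$ clients, and staleness $\mathcal O(\sqrt N)$. We show that the same update rule, retuned, attains the optimal rate $\mathcal O(T^{-1/2})$ for smooth client losses and tolerates staleness of order $N$. With undiscounted weights and participation probabilities at most $2/N$, the rate is $\mathcal O(\sigma/\sqrt T+N/T)$ for all $N$ and $T$. This needs no bound on gradients or data heterogeneity, and it is minimax optimal among zero-respecting methods at staleness of order $N$. Unlike earlier guarantees for arbitrarily heterogeneous data, it does not depend on the slowest client. For large $N$, the same rate holds when clients are never reset and staleness is unbounded.

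## 1 Introduction

Federated learning trains a shared model while the data stay on the clients (McMahan et al., 2017). Clients differ greatly in speed, so a synchronous server spends much of its time waiting. AFL removes the waiting by aggregating each upload on arrival (Xie et al., 2019), but the uploads are then computed from old models.

MR.AsyncFL (Anonymous, n.d.) keeps the global model equal to a weighted average of the latest client models. Theorem 1 of that paper, which we call the *original theorem*, gives a rate of $\mathcal O(T^{-1/4})$ when $T=N^2$. Its bound does not vanish for a fixed population. Methods that cache gradients have better rates, but their guarantees deteriorate with the slowest client. We show that model replacement needs neither limitation. Our contributions are as follows.

- We prove a bound for every discount factor $\gamma\in(0,1]$ compatible with the staleness (Theorem 1). In the original scaling it improves $T^{-1/4}$ to $T^{-1/2}$ and raises the admissible staleness from order $\sqrt N$ to order $N$.
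- At $\gamma=1$ we obtain $\mathcal O(\sigma/\sqrt T+N/T)$ for arbitrarily heterogeneous data and arbitrarily rare clients (Corollaries 1 and 2). A lower bound matches both terms (Proposition 1).
- We prove the same rate without a staleness threshold (Theorem 2). The original paper studies this regime only by experiment.

## 2 Related Work

### 2.1 AFL via Stale or Cached Gradients

Mishchenko et al. (2022) allow arbitrary delays in asynchronous SGD, but heterogeneous data leave an error floor. Koloskova et al. (2022) remove the floor by assigning jobs at random. Their rate contains a heterogeneity bound and the maximum delay. Mahran et al. (2026) confine both to lower-order terms by rescaling the step sizes.

Caching gradients removes the heterogeneity assumption. DuDe-ASGD (Wang et al., 2024) has leading term $\sigma\sqrt{L\Delta\tau_{\max}/(NT)}$, where $\tau_{\max}$ bounds the age of every cached gradient. Malenia SGD (Tyurin & Richtárik, 2023) and Ringleader ASGD (Maranjyan & Richtárik, 2025) improve the noise term. They still need order $L\Delta/\epsilon$ uploads from the slowest client to reach squared gradient norm $\epsilon$. Overall, each of these guarantees depends on data similarity or on the slowest client.

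### 2.2 AFL via Cached Models

Averaging cached models goes back to Finito (Defazio et al., 2014) and MISO (Mairal, 2015). Latafat et al. (2022) prove a pathwise descent property for these methods on nonconvex problems. Qian et al. (2019) obtain the rate $N^{2/3}/T$ under uniform sampling. Both analyses use exact gradients and fresh models. Mishchenko et al. (2018) and Iakovidou & Kim (2024) allow long delays for convex objectives. Overall, these results do not cover nonconvex losses together with noise, staleness and changing weights.

## 3 MR.AsyncFL

### 3.1 Problem Setup

The objective is $F=\sum_{j=1}^N r_jF_j$ on $\mathbb R^d$, where $r_j>0$ and $\sum_jr_j=1$. Let $r=\max_jr_j$. The symbol $\lesssim$ hides a universal constant, and $a_0>0$ is a sufficiently small universal constant.

### 3.2 Communication Protocol

Write $w_t$ for the global model. In round $t\ge1$, client $i_t$ uploads $w_{b_t}-\eta g_t$. Here $b_t=t-\delta_t-1\ge0$, the integer $\delta_t\geq0$ is the staleness, and $g_t$ is a stochastic gradient of $F_{i_t}$ at $w_{b_t}$. We call $\mathcal S=(i_t,\delta_t)_{t\ge1}$ the *schedule*.

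Let $\ell(j,t)$ be the last round up to $t$ in which client $j$ uploaded, or $0$ if there is none. Set $b_0=0$, $g_0=0$ and $b(j,t)=b_{\ell(j,t)}$.

### 3.3 Client Contribution and Global Update

Put $\theta=1-\gamma$. Equations (11) and (12) of the original paper read

$$c_t^j=\gamma c_{t-1}^j+\theta\mathbf 1\{i_t=j\},\qquad w_t=\sum_jc_t^j\big(w_{b(j,t)}-\eta g_{\ell(j,t)}\big).\tag{1}$$

We leave this rule unchanged. We also allow $\gamma=1$, which that paper calls Rolling FedAvg.

A cached model loses weight through discounting and through replacement, at the combined rate $\lambda_j=\theta+\gamma r_j$. We allow any initial probability vector with $c_0^j\le\lambda_j$. This includes $c_0^j=r_j$. It also includes the default $c_0^j=1/N$ whenever $\theta\ge1/N$, and the original bound is trivial outside that range.

## 4 Convergence Analysis

We state the assumptions, the supporting lemmas and the main results in this order. The proofs are in the appendices.

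**Assumption 1 (Objective).** *Each $F_j$ is $L$-smooth, and $F(w_0)-\inf F\le\Delta$.*

The original theorem asks only that $F$ be smooth. However, its step (73) treats the stale model as independent of the uploading client. We allow that dependence and control it through smoothness of each $F_j$.

**Assumption 2 (Stochastic Gradient).** *The gradients are computed from i.i.d. seeds that are independent of $\mathcal S$. They are unbiased and have variance at most $\sigma^2$.*

**Assumption 3 (Participation).** *Given the schedule before round $t$, we have $i_t=j$ with probability $r_j$.*

The staleness $\delta_t$ may depend on $i_t$ and on the earlier schedule. Let $\mathcal F_t$ be generated by the schedule and seeds up to round $t$.

**Assumption 4 (Bounded Staleness).** *$\delta_t\le\tau$ for all $t$.*

This bounds the age of an upload when it arrives. The upload may then stay in the cache arbitrarily long. Theorem 2 drops the assumption.

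**Assumption 5 (Heterogeneity, only if $\gamma<1$).** *$\|\nabla F_j-\nabla F\|\le\zeta$ everywhere, for all $j$.*

We write $G_0^2=\sum_jc_0^j\|\nabla F_j(w_0)\|^2$. If stochastic gradients are bounded by $G$, as in the original theorem, then $\sigma$, $G_0$ and $\zeta/2$ can all be taken at most $G$.

Fix numbers $\bar c$ and $M$ with $K:=M\bar c\ge1$. Let $J_t$ be the indicator that

$$\max_j(\gamma c_s^j+\theta)\le\bar c\quad\text{and}\quad\sum_jc_s^j/\lambda_j\le M\qquad\text{for all }s<t.$$

Then $J_t$ is $\mathcal F_{t-1}$-measurable, nonincreasing in $t$, and determined by $\mathcal S$. If $J_t=1$, all weights up to round $t$ are at most $\bar c$. Define $\|a_t\|_J^2=\sum_{t=1}^T\mathbb E[J_t\|a_t\|^2]$.

**Lemma 1 (Bound for Client Weights).** *If $\gamma=1$, then $J_T=1$ surely for $\bar c=r$ and $M=N$. If $\gamma<1$ and $\Lambda=\log((N+1)T^2)$, then $\mathbb P(J_T=0)\le1/T$ whenever*

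$$\bar c\ge2r+(\Lambda+2)\theta,\qquad M\ge\min\{2N+\Lambda,\ 1/\theta\}.$$

The proof follows the mean of the points from which the cached models were trained. For an adapted sequence $x$ with deterministic $x_0$, let

$$u_t^j=x_{b(j,t)},\qquad \bar u_t=\sum_jc_t^ju_t^j.$$

Call $x$ an *$\varepsilon$-run for $F$* if $x$ and $\varepsilon\geq0$ are square integrable and, for all $t\ge0$,

$$\|x_t-\bar u_t+\eta\nabla F(\bar u_t)\|\le\eta L\sum_jc_t^j\|u_t^j-\bar u_t\|+\eta\varepsilon_t.\tag{2}$$

In Lemmas 2–4, $F$ is any $L$-smooth function with $F(x_0)-\inf F\le\Delta$.

Round $t$ moves the weight $\pi_t^j=(\theta+\gamma\mathbf 1\{i_t=j\})c_{t-1}^j$ from $u_{t-1}^j$ to $z_t:=x_{b_t}$. Define

$$d_t=\bar u_t-\bar u_{t-1},\qquad D_t=\sum_j\pi_t^j\|z_t-u_{t-1}^j\|^2,\qquad q_t=\bar u_{t-1}-\eta\nabla F(\bar u_{t-1}).$$

**Lemma 2 (Pathwise Descent).** *Let $\eta L\le1$ and $\Psi_t=2\eta F(\bar u_t)+\sum_jc_t^j\|u_t^j-\bar u_t\|^2$. For every schedule,*

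$$\Psi_t\le\Psi_{t-1}-D_t+2\langle z_t-q_t,d_t\rangle.$$

This potential is inspired by the surrogate of Mairal (2015) and the envelope of Latafat et al. (2022). Replacing a distant cached model makes $D_t$ large and so lowers the potential. This is why the age of the cache never needs to be bounded.

**Lemma 3 (Stability under Bounded Staleness).** *Let Assumptions 3 and 4 hold, with $\tau\bar c\le2/5$ and $\eta L\sqrt K\le1/100$. For an $\varepsilon$-run, put $\mathcal E=\|\varepsilon_{t-1}\|_J+\|\varepsilon_{b_t}\|_J$. Then*

$$\|\nabla F(x_{t-1})\|_J^2+\|\nabla F(x_{b_t})\|_J^2\lesssim\frac{M\Delta}\eta+K\mathcal E^2,\qquad\|d_t\|_J^2\lesssim\bar c\eta\Delta+\bar c^2\eta^2\mathcal E^2.$$

Without resets, a client trains on the model it received at its previous upload. In the original protocol this means

$$b_t=\max\{\ell(i_t,t-1)-1,\ 0\}.\tag{3}$$

**Lemma 4 (Stability without a Threshold).** *Let Assumption 3 and (3) hold, with $\gamma=1$ and $K=Nr$. Suppose $K\sqrt r\le a_0$ and $K\eta L\le a_0$. Every $\varepsilon$-run satisfies*

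$$\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\lesssim\frac{KN\Delta}\eta+K^2\sum_{t<T}\mathbb E\varepsilon_t^2.$$

Counting the gradient noise as part of $\varepsilon_t$ would leave an error floor. We first subtract the response of a damped linear system to that noise, as Da Prato & Debussche (2003) do for stochastic PDEs. Let $\xi_t=g_t-\nabla F_{i_t}(w_{b_t})$ and $\xi_0=e_0=0$, and define

$$e_t=(1-\eta L)\sum_jc_t^je_{b(j,t)}-\eta\sum_jc_t^j\xi_{\ell(j,t)}.\tag{4}$$

Let $A_t^j=\sum_{k=\ell(j,t)}^tc_k^j$ if $\ell(j,t)>0$, and $A_t^j=0$ otherwise. With $U_0=0$, set

$$R_t=1+\sum_jc_t^jA_t^j,\qquad U_t=(1-\eta L)\sum_jc_t^jU_{b(j,t)}+R_t.\tag{5}$$

**Lemma 5 (Bound for the Noise Response).** *Let Assumptions 2 and 3 hold and $\eta L\le1$. Then $\mathbb ER_t^2\lesssim1$. If all weights up to round $t\ge1$ are at most $\bar c$, then*

$$R_t\le R_{t-1}+\bar c,\qquad\mathbb E[\|e_t\|^2\mid\mathcal S]\le8\eta^2\sigma^2\bar c\,U_t.$$

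These lemmas give the main result.

**Theorem 1 (Convergence).** *Let Assumptions 1–5 hold, with $\tau\bar c\le2/5$ and $\eta L\sqrt K\le1/100$. Then MR.AsyncFL satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\big[J_T\|\nabla F(w_{t-1})\|^2\big]\lesssim\frac{M\Delta}{\eta T}+\frac{KMG_0^2}T+K^{3/2}\eta L\bar c\,\sigma^2+KB.$$

*Here $B=0$ if $\gamma=1$. Otherwise*

$$B=\zeta^2\Big(N\theta+\frac{(\sum_j|c_0^j-r_j|)^2}{\theta T}\Big),$$

*and $N\theta$ may be replaced by $\theta$ if $\eta L\bar c\le a_0\theta$.*

The original condition $4\tau^2(\theta^2+\gamma^2r)<1$ implies $\tau r<1/3$, because $\theta^2+\gamma^2r\ge r/(1+r)$. So Theorem 1 with $\gamma=1$ covers every pair $(\tau,r)$ allowed there. We now specialize to the participation regime of the original rate.

**Corollary 1 (Rates).** *Let Assumptions 1–5 hold and $r\le2/N$. In (a) and (b), take $c_0^j=r_j$ and $\eta=\min\{1/(400L),\,N\sqrt{\Delta/(L\sigma^2T)}\}$.*

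*(a) If $\gamma=1$ and $\tau\le N/5$, then for all $N$ and $T$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\lesssim\sigma\sqrt{\frac{L\Delta}T}+\frac{N(L\Delta+G_0^2)}T.\tag{6}$$

*(b) Let $\gamma=1-1/T$, $\tau\le2N/25$ and $\Lambda\le N\le T/(\Lambda+2)$. Then (6) holds with $J_T$ inside the expectation and $N\zeta^2/T$ added on the right.*

*(c) Let $c_0^j=1/N$, $2\le T\le N^2$ and $\gamma=1-T^{-1/2}$. Take $\eta=a_0/((\Lambda+6)L)$ and suppose $\tau\le2\sqrt T/(5(\Lambda+6))$. Then the bound of Theorem 1 is $\lesssim\Lambda^{3/2}(L\Delta+G_0^2+\sigma^2+\zeta^2)/\sqrt T$.*

With gradients bounded by $G$, removing $J_T$ costs at most $G^2/T$. Part (b) therefore gives $\mathcal O(T^{-1/2})$ in the original scaling $T=N^2$. Part (c) gives this rate, up to logarithms, with the default initial weights. For nonnegative losses, $G_0^2\le2LF(w_0)$ in (a) and (b), so the choice $\Delta=F(w_0)$ absorbs $G_0$.

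At $\gamma=1$, participation need not be stationary or match the data weights.

**Corollary 2 (Mismatched Participation).** *Weaken Assumption 3 to require only that the conditional probability of $i_t=j$ be at least $r_j/\kappa$, where $\kappa\geq1$. Then Corollary 1(a) holds with $\eta$ divided by $\sqrt\kappa$ and a constant depending only on $\kappa$.*

**Theorem 2 (Convergence without a Threshold).** *Let Assumptions 1 and 2 and the hypotheses of Lemma 4 hold. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\lesssim\frac{KN\Delta}{\eta T}+\frac{K^2NG_0^2}T+K^3\eta Lr\sigma^2.$$

*In particular, if $r\le2/N$ and $N\ge8/a_0^2$, then (6) holds with $\eta=\min\{a_0/(2L),\,N\sqrt{\Delta/(L\sigma^2T)}\}$.*

A server is *zero-respecting* if $w_0=0$ and each model is supported on coordinates where some received gradient is nonzero. MR.AsyncFL is such a server. The next statement is a direct consequence of known constructions.

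**Proposition 1 (Lower Bound).** *For every zero-respecting server and all $N,(r_j),\tau,T,L,\Delta,\sigma$, some instance with identical clients satisfies Assumptions 1–4 and*

$$\min_{t\le T}\mathbb E\|\nabla F(w_t)\|^2\gtrsim\min\Big\{L\Delta,\ \sigma\sqrt{L\Delta/T}+(\tau+1)L\Delta/T\Big\}.$$

These instances have $G_0^2\le2L\Delta$. Hence, for $\tau=\lfloor N/5\rfloor$, the rate (6) is minimax optimal on that class whenever it is below the trivial bound $L\Delta$.

**Comparison to Earlier Guarantees.** The gradient-caching results of Section 2.1 apply to our objective after rescaling $F_j$ by $Nr_j\le2$. Client $j$ needs $1/r_j$ rounds per upload on average, so those bounds grow with $1/\min_jr_j$. A single client with $r_j=1/T$ stops them from decaying in $T$, while (6) is unaffected. This does not contradict the lower bound of Tyurin & Richtárik (2023), in which the slowest client carries the whole objective.

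For $\tau\ll N$ we do not claim that the factor $N$ is optimal. With uniform sampling and no staleness, $N^{2/3}$ is attainable (Qian et al., 2019; Cheng et al., 2024). The staleness term of Proposition 1 also uses a schedule other than (3), so in Theorem 2 only the noise term is shown to be optimal.

## 5 Conclusion

Model replacement attains the optimal $T^{-1/2}$ rate with staleness proportional to the population. With undiscounted weights, its guarantee depends on neither data similarity nor the slowest client, and for large populations it needs no staleness threshold. Our results are theoretical and we report no experiments. Extending Theorem 2 to $\gamma<1$ and to small populations remains open.

## References

Anonymous. MR.AsyncFL: Staleness-aware aggregation for asynchronous federated learning via model replacement. Under review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

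Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.

G. Da Prato and A. Debussche. Strong solutions to the stochastic quantization equations. *Annals of Probability*, 31, 2003.

A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. *ICML*, 2014.

C. Iakovidou and K. Kim. Asynchronous federated stochastic optimization for heterogeneous objectives under arbitrary delays. arXiv:2405.10123, 2024.

A. Koloskova, S. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307, 2022.

P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Mathematical Programming*, 193, 2022.

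A. Mahran, A. Maranjyan, and P. Richtárik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25, 2015.

A. Maranjyan and P. Richtárik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860, 2025.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. *ICML*, 2018.

K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.

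B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richtárik. MISO is making a comeback with better proofs and rates. arXiv:1906.01474, 2019.

A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.

X. Wang, Y. Sun, H.-T. Wai, and J. Zhang. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966, 2024.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

C. Xie, S. Koyejo, and I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

## A Proof of Lemma 1

If $\gamma=1$, the condition $c_0^j\le\lambda_j=r_j$ forces $c_t^j=r_j$, and the claim follows.

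Let $\gamma<1$. A sum $X$ of independent variables in $[0,h]$ satisfies $\mathbb Ee^{X/h}\le e^{(e-1)\mathbb EX/h}$. Hence $\mathbb P(X>2\mathbb EX+h\Lambda)\le e^{-\Lambda}$. By (1),

$$c_t^j=\gamma^tc_0^j+\theta\sum_{s=1}^t\gamma^{t-s}\mathbf 1\{i_s=j\}.\tag{7}$$

The random part has mean $(1-\gamma^t)r_j$ and terms in $[0,\theta]$, and $c_0^j\le r_j+\theta$. So $c_t^j\le2r+(\Lambda+1)\theta$ except with probability $e^{-\Lambda}$.

In $\sum_jc_t^j/\lambda_j$, the deterministic part is at most $\gamma^tN$. The random part has terms $\gamma^{t-s}\theta/\lambda_{i_s}\in[0,1]$ and mean at most $(1-\gamma^t)N$. So this sum is at most $2N+\Lambda$ except with probability $e^{-\Lambda}$. It is also always at most $1/\theta$. A union bound over $(N+1)T$ events finishes the proof. □

## B Proof of Lemma 2

By (1), every function $\phi$ satisfies

$$\sum_jc_t^j\phi(u_t^j)-\sum_jc_{t-1}^j\phi(u_{t-1}^j)=\sum_j\pi_t^j\big(\phi(z_t)-\phi(u_{t-1}^j)\big).\tag{8}$$

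Taking $\phi(u)=u$ gives $d_t=\sum_j\pi_t^j(z_t-u_{t-1}^j)$.

Next take $\phi(u)=\|u-\bar u_{t-1}\|^2$, for which $\phi(z)-\phi(u)=2\langle z-\bar u_{t-1},z-u\rangle-\|z-u\|^2$. With $V_t=\sum_jc_t^j\|u_t^j-\bar u_t\|^2$, this gives

$$V_t+\|d_t\|^2-V_{t-1}=2\langle z_t-\bar u_{t-1},d_t\rangle-D_t.$$

By smoothness,

$$2\eta\big(F(\bar u_t)-F(\bar u_{t-1})\big)\le2\eta\langle\nabla F(\bar u_{t-1}),d_t\rangle+\eta L\|d_t\|^2.$$

Add the two relations and use $\eta L\le1$. □

## C Proof of Lemma 3

Define

$$\mathcal D=\|\sqrt{D_t}\|_J,\qquad Z=\sqrt{\bar c}\,\|z_t-q_t\|_J,\qquad S_t=\sum_jc_{t-1}^j\|q_t-u_{t-1}^j\|.$$

If $J_t=1$, then $\sum_j\pi_t^j=c_t^{i_t}\le\bar c$, so

$$\|d_t\|\le\sum_j\pi_t^j\|z_t-u_{t-1}^j\|\le\sqrt{\bar cD_t}.\tag{9}$$

**Descent.** Multiply Lemma 2 by $J_t$ and sum. The sum telescopes because $J_t$ is nonincreasing. Since $\Psi_0=2\eta F(x_0)$ and $\Psi_t\ge2\eta\inf F$, we get $\mathcal D^2\le2\eta\Delta+2Z\mathcal D$. Hence

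$$\mathcal D\le\sqrt{2\eta\Delta}+2Z.\tag{10}$$

**Spread of the cache.** We have $\mathbb E[\pi_t^j\mid\mathcal F_{t-1}]=\lambda_jc_{t-1}^j$. If $J_t=1$, Cauchy–Schwarz gives

$$S_t^2\le M\sum_j\lambda_jc_{t-1}^j\|q_t-u_{t-1}^j\|^2=M\,\mathbb E\Big[\sum_j\pi_t^j\|q_t-u_{t-1}^j\|^2\,\Big|\,\mathcal F_{t-1}\Big].$$

Split $q_t-u_{t-1}^j$ at $z_t$ and apply Minkowski's inequality to obtain

$$\|S_t\|_J\le\sqrt M(\mathcal D+Z).\tag{11}$$

**Staleness.** Let $Y_t=\sum_{s=\max(1,t-\tau)}^{t-1}\sqrt{\bar cD_s}$. Since $J_t\le J_s$ for $s\le t$, we have $\|Y_t\|_J\le\tau\sqrt{\bar c}\,\mathcal D$.

Suppose $J_t=1$ and write $b=b_t$. By (9), $\|\bar u_b-\bar u_{t-1}\|\le Y_t$. Apply (8) and (9) in rounds $b+1,\dots,t-1$ with $\phi=\|\cdot-q_t\|$. This gives

$$\sum_jc_b^j\|u_b^j-\bar u_b\|\le2\sum_jc_b^j\|u_b^j-q_t\|\le2(S_t+Y_t).$$

Now (2) at time $b$ and smoothness imply

$$\|z_t-q_t\|\le(1+3\eta L)Y_t+2\eta LS_t+\eta\varepsilon_b.$$

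Taking norms and using (11),

$$Z\le(1+3\eta L)\tau\bar c\,\mathcal D+2\eta L\sqrt K(\mathcal D+Z)+\eta\sqrt{\bar c}\,\mathcal E.$$

The hypotheses give $Z\le0.45\,\mathcal D+1.03\,\eta\sqrt{\bar c}\,\mathcal E$. Together with (10) and (11), this yields

$$\mathcal D^2+Z^2\lesssim\eta\Delta+\bar c\eta^2\mathcal E^2,\qquad\|S_t\|_J^2\lesssim M\eta\Delta+K\eta^2\mathcal E^2.$$

The bound on $d_t$ follows from (9).

**Gradients.** We have $\eta\|\nabla F(\bar u_{t-1})\|=\|q_t-\bar u_{t-1}\|\le S_t$, so $\|\nabla F(q_t)\|\le2S_t/\eta$. By (2), $\|x_{t-1}-q_t\|\le2\eta LS_t+\eta\varepsilon_{t-1}$. Also, since $1/\bar c\le M$,

$$L^2\|z_t-q_t\|_J^2=L^2Z^2/\bar c\lesssim M\Delta/\eta+\mathcal E^2.$$

Smoothness now gives both gradient bounds. □

## D Proof of Lemma 4

Translate so that $x_0=0$, and extend sequences by zero to negative times. In this proof, $\|f\|^2=\sum_{t=0}^{T-1}\mathbb E\|f_t\|^2$ for a sequence $f$. Define the operators

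$$(Z_jf)_t=\begin{cases}f_{t-1},&i_t=j,\\(Z_jf)_{t-1},&i_t\ne j,\end{cases}\qquad(E_jf)_t=(1-r_j)(E_jf)_{t-1}+r_jf_{t-1},$$

both equal to zero at $t=0$. By (3), $u^j=Z_j^2x$. Put

$$H=\sum_jr_jE_j^2,\qquad p=Hx,\qquad v=x-p,\qquad P=\|(p_t-p_{t-1})_t\|.$$

The operators $E_j$ and $H$ are convolutions with probability distributions of means $1/r_j$ and $2N$. They are therefore contractions, and

$$\|(1-E_j)p\|\le P/r_j,\qquad\|(1-H)p\|\le2NP.\tag{12}$$

**Sampling error.** For adapted $f$,

$$\mathbb E\|(Z_jf)_t\|^2=(1-r_j)\mathbb E\|(Z_jf)_{t-1}\|^2+r_j\mathbb E\|f_{t-1}\|^2,$$

so $\|Z_jf\|\le\|f\|$. The sequence $y=(1-Z_j)p$ satisfies $y_t=\mathbf 1\{i_t\ne j\}y_{t-1}+p_t-p_{t-1}$. Thus $\|y\|\le\sqrt{1-r_j}\,\|y\|+P$, and so $\|y\|\le2P/r_j$. Consequently

$$\|(1-Z_j)x\|\le2P/r_j+2\|v\|,\qquad\|u^j-p\|\le4P/r_j+\|v\|.\tag{13}$$

Let $\mu_j(f)_t=(\mathbf 1\{i_t=j\}-r_j)(f-Z_jf)_{t-1}$, and let $Q_j$ be convolution with $(r_j(1-r_j)^k)_{k\ge0}$. Then $r_j(Z_j-E_j)f=Q_j\mu_j(f)$, so

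$$\bar u-p=\sum_jE_jQ_j\mu_j(x)+\sum_jQ_j\mu_j(Z_jx).$$

Each kernel here has total mass one and entries at most $r_j$, so its squared entries sum to at most $r_j$. For scalars $k_j$, the sum $\sum_jk_j\mu_j(f)_t$ is a martingale difference. Its second moment is at most $\sum_jr_jk_j^2\,\mathbb E\|(f-Z_jf)_{t-1}\|^2$. Using orthogonality in time, $\|(1-Z_j)Z_jx\|\le\|(1-Z_j)x\|$ and (13), we get

$$\|\bar u-p\|\le2\Big(\sum_jr_j^2\|(1-Z_j)x\|^2\Big)^{1/2}\le4\sqrt NP+4\sqrt r\,\|v\|.$$

Set $\omega_t=v_t+\eta\nabla F(p_t)$ for $t\ge0$, and $\alpha=\sqrt r+\eta L$. By (2), (13) and $\sqrt N\le N\sqrt r$,

$$\|\omega\|\le\|\bar u-p\|+3\eta L\sum_jr_j\|u^j-p\|+\eta\|\varepsilon\|\lesssim\alpha(NP+\|v\|)+\eta\|\varepsilon\|.\tag{14}$$

**Bound on $v$.** Since $Hv=(1-H)p$,

$$v=(1-H)\big(p-\eta\nabla F(p)+\omega\big).$$

Split $\nabla F(p_t)$ into $\nabla F(p_t)-\nabla F(0)$ and $\nabla F(0)$. After applying $1-H$, the first part has norm at most $2NLP$, as in (12). The second has squared norm at most $2N\|\nabla F(0)\|^2\le4NL\Delta$, because the tail probabilities of the kernel sum to $2N$.

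Let $\Gamma=\eta\sqrt{NL\Delta}+\eta\|\varepsilon\|$. Then $\|v\|\lesssim NP+\Gamma+\|\omega\|$. Since $\alpha\le2a_0$, (14) gives

$$\|v\|\lesssim NP+\Gamma,\qquad\|\omega\|\lesssim\alpha NP+\Gamma.\tag{15}$$

**Energy.** Put $a^j=E_j^2x$, $m^j=E_jx-a^j$ and $f^j=(1-E_j)^2x=x-a^j-2m^j$. Then

$$a_{t+1}^j=a_t^j+r_jm_t^j,\qquad m_{t+1}^j=m_t^j+r_jf_t^j,\qquad p_{t+1}-p_t=\sum_jr_j^2m_t^j.$$

These are heavy-ball dynamics (Polyak, 1964), which suggests the energy $W_t=\sum_jr_j(\|a_t^j-p_t\|^2+\|m_t^j\|^2)$. Replacing $p_{t+1}$ by $p_t$ can only increase $W_{t+1}$, because $p_{t+1}$ is the weighted mean of the $a^j_{t+1}$. Expanding the squares then gives

$$W_{t+1}-W_t\le2\langle v_t,p_{t+1}-p_t\rangle-3\sum_jr_j^2\|m_t^j\|^2+\sum_jr_j^3\|f_t^j\|^2.$$

We sum over $0\le t\le T-2$, using $W_0=0\le W_{T-1}$ and three estimates:

- Cauchy–Schwarz gives $\|p_{t+1}-p_t\|^2\le r\sum_jr_j^2\|m_t^j\|^2$.
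- By (12), $\|f^j\|\le2P/r_j+4\|v\|$.
- Smoothness gives $-\langle\nabla F(p_t),p_{t+1}-p_t\rangle\le F(p_t)-F(p_{t+1})+\frac L2\|p_{t+1}-p_t\|^2$.

The result is

$$3P^2/r\le2\eta\Delta+9P^2+2\|\omega\|P+32r^2\|v\|^2.$$

By (15),

$$P^2\lesssim r\eta\Delta+(r+\alpha K+rK^2)P^2+r\Gamma P+r^3\Gamma^2.$$

For small $a_0$ the second term is absorbed on the left. Hence

$$P^2\lesssim r\eta\Delta+r^2\Gamma^2\lesssim r\eta\Delta+r^2\eta^2\|\varepsilon\|^2.$$

Finally, $\eta\|\nabla F(x)\|\le\|\omega\|+(1+\eta L)\|v\|\lesssim NP+\Gamma$. Squaring proves the lemma. □

## E Proof of Lemma 5

**Bounds on $R_t$.** For each $j$ we have $c_t^jA_t^j\le c_{t-1}^jA_{t-1}^j+(c_t^j)^2$. Summing over $j$ gives $R_t\le R_{t-1}+\bar c$.

The random part of (7) has third moment at most $r_j^3+3r_j^2\theta+r_j\theta^2\le(r_j+\theta)^3$. Since $r_j,\theta,c_0^j\le\lambda_j$, it follows that $\mathbb E(\gamma c_s^j+\theta)^3\le64\lambda_j^3$ for all $s$.

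Given $\mathcal F_{t-n-1}$, the event $\ell(j,t)=t-n\ge1$ has probability $r_j(1-r_j)^n$. On this event, with $a=\gamma c_{t-n-1}^j+\theta$, we have $c_t^j=\gamma^na$ and $A_t^j\le(n+1)a$. Since $\gamma(1-r_j)=1-\lambda_j$, Jensen's inequality gives

$$\mathbb E(R_t-1)^2\le\mathbb E\sum_jc_t^j(A_t^j)^2\le64\sum_jr_j\lambda_j^3\sum_{n\ge0}(n+1)^2(1-\lambda_j)^n\le128.$$

**Bound on $e_t$.** Fix the schedule. Consider a chain that starts at $t$ and stops at $0$. From $k\ge1$, it is killed with probability $\eta L$, and otherwise it jumps to $b(j,k)$ with probability $c_k^j$. Let $P_k$ be the probability that it visits $k\ge1$. Unrolling (4) and (5) gives

$$U_t=\sum_kP_kR_k,\qquad e_t=-\eta\sum_{s=1}^t\beta_s\xi_s,\qquad\beta_s=\sum_{k:\,\ell(i_s,k)=s}P_kc_k^{i_s}.$$

Let $n=\lceil1/(2\bar c)\rceil$, and take any interval of $n$ positive integers. To stay in this interval, a jump from $k$ must choose a client that uploaded in one of the last $n-1$ rounds. This has probability at most $(n-1)\bar c\le1/2$. So the $P_k$ sum to at most $2$ over the interval.

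The weight $c_{k'}^j$ is nonincreasing for $\ell(j,k)\le k'\le k$. Cut this range into blocks of length $n$. Bound the weights in the first block by $\bar c$, and those in each later block by the average over the preceding block. For $\ell(j,k)\ge1$ this gives

$$\sum_{k'=\ell(j,k)}^kP_{k'}c_{k'}^j\le2\bar c+\frac2nA_k^j\le4\bar c(1+A_k^j).$$

Expanding $\beta_s^2$ over pairs $k'\le k$, we obtain

$$\sum_s\beta_s^2\le8\bar c\sum_kP_k\sum_jc_k^j(1+A_k^j)=8\bar cU_t.$$

Given $\mathcal S$, the $\beta_s$ are fixed, and the $\xi_s$ are martingale differences with second moments at most $\sigma^2$. The claim follows. □

## F Proofs of Theorems 1 and 2

**Reduction.** Let $x=w-e$, and define $u_t^j$, $\bar u_t$ and $d_t$ from $x$. Smoothness and Assumption 2 give finite second moments. Subtracting (4) from (1),

$$x_t=\bar u_t-\eta\sum_jc_t^j\Big(\mathbf 1\{\ell(j,t)>0\}\nabla F_j\big(u_t^j+e_{b(j,t)}\big)-Le_{b(j,t)}\Big).$$

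Put $h_j=\nabla F_j-\nabla F$. By smoothness, $x$ is an $\varepsilon$-run for $F$ with $\varepsilon=\varepsilon^{\rm noise}+\varepsilon^{\rm init}+\varepsilon^{\rm het}$, where

$$\varepsilon_t^{\rm noise}=2L\sum_jc_t^j\|e_{b(j,t)}\|,\qquad\varepsilon_t^{\rm init}=\sum_{j:\,\ell(j,t)=0}c_t^j\|\nabla F_j(w_0)\|,\qquad\varepsilon_t^{\rm het}=\Big\|\sum_jc_t^jh_j(\bar u_t)\Big\|.$$

If the weights up to round $t$ are at most $\bar c$, then Jensen's inequality, Lemma 5 and (5) give

$$\mathbb E[(\varepsilon_t^{\rm noise})^2\mid\mathcal S]\le64L^2\eta^2\sigma^2\bar c\,U_t.\tag{16}$$

By (5), $U$ is itself an $(R/\eta)$-run for the scalar function $y\mapsto Ly^2/2$, with initial gap $0$. So the stability lemmas also bound $U$.

The sequence $\varepsilon^{\rm init}$ is nonincreasing, and Cauchy–Schwarz gives

$$\mathbb E(\varepsilon_t^{\rm init})^2\le G_0^2\sum_jc_0^j(1-\lambda_j)^t.\tag{17}$$

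**Proof of Theorem 1.** The indicator $J_1$ is deterministic, and we may assume that it equals $1$. Then $\theta\le\bar c$ and $\tau\le1/\bar c\le M$. Let $k=k_t$ denote either $t-1$ or $b_t$. It is determined by $\mathcal S$ and lies between $t_-:=\max\{t-\tau-1,0\}$ and $t-1$.

*Noise.* If $J_t=1$, then $R_k\le R_{t_-}+1$, so $\|R_k\|_J^2\lesssim T$. Lemma 3 applied to $U$ gives $L^2\|U_k\|_J^2\lesssim KT/\eta^2$. By (16) and Cauchy–Schwarz,

$$\|\varepsilon_k^{\rm noise}\|_J^2\lesssim T\sqrt K\,\eta L\bar c\,\sigma^2.$$

*Initialization.* Since $\varepsilon_k^{\rm init}\le\varepsilon_{t_-}^{\rm init}$, (17) gives $\|\varepsilon_k^{\rm init}\|_J^2\lesssim(\tau+M)G_0^2\lesssim MG_0^2$.

*Heterogeneity.* We have $\sum_jr_jh_j=0$, so this term vanishes when $\gamma=1$. Let $\gamma<1$. By (7),

$$\sum_jc_k^jh_j(\bar u_k)=\gamma^k\sum_j(c_0^j-r_j)h_j(\bar u_k)+\theta\sum_{s=1}^k\gamma^{k-s}h_{i_s}(\bar u_k).\tag{18}$$

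Note that $\gamma^\tau\ge1-\tau\theta\ge3/5$. The first term of (18) therefore has squared $J$-norm $\lesssim\zeta^2(\sum_j|c_0^j-r_j|)^2/\theta$.

For martingale differences $\chi_s$ in a Euclidean space with $\mathbb E\|\chi_s\|^2\le\nu$, we have

$$\mathbb E\max_{t_-\le k<t}\Big\|\theta\sum_{s\le k}\gamma^{k-s}\chi_s\Big\|^2\lesssim\theta\nu.\tag{19}$$

This is Doob's inequality for the martingale $k\mapsto\theta\sum_{s\le k}\gamma^{t-1-s}\chi_s$, combined with $\gamma^\tau\ge3/5$.

Take $\chi_s=(\mathbf 1\{i_s=j\}-r_j)_j$ with the norm $\|y\|^2=\sum_jy_j^2/r_j$. Then $\nu\le N$ and $\|\sum_jy_jh_j\|\le\zeta\|y\|$. So the second term of (18) has squared $J$-norm $\lesssim TN\theta\zeta^2$. Collecting the three errors,

$$\mathcal E^2\lesssim T\sqrt K\,\eta L\bar c\,\sigma^2+MG_0^2+TB.\tag{20}$$

Now suppose $\eta L\bar c\le a_0\theta$, and use (19) with $\chi_s=h_{i_s}(\bar u_{s-1})$ and $\nu=\zeta^2$. Each $h_j$ is $2L$-Lipschitz. Replacing $\bar u_k$ by $\bar u_{s-1}$ in the second term of (18) therefore costs at most $2L\sum_{m\le k}\gamma^{k-m}\|d_m\|$. By Lemma 3, this cost has squared $J$-norm

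$$\lesssim\frac{L^2}{\theta^2}\|d_t\|_J^2\lesssim a_0^2\Big(\frac\Delta{\eta\bar c}+\mathcal E^2\Big).$$

The term $a_0^2\mathcal E^2$ is absorbed on the left. So (20) holds with $\theta$ in place of $N\theta$ and an additional term $\Delta/(\eta\bar c)$. Multiplied by $K$, this additional term equals $M\Delta/\eta$.

*Conclusion.* Insert (20) into Lemma 3 to bound $\|\nabla F(x_{t-1})\|_J^2$. We have $\|\nabla F(w_{t-1})\|\le\|\nabla F(x_{t-1})\|+L\|e_{t-1}\|$. By Lemma 5, $L^2\|e_{t-1}\|_J^2$ obeys the same bound as the noise error. Divide by $T$ and use $J_T\le J_t$. □

**Proof of Theorem 2.** Here $\bar c=r$ and $\varepsilon^{\rm het}=0$. Lemma 4 applied to $U$, with Lemma 5 and Cauchy–Schwarz, gives $\sum_{t<T}\mathbb EU_t\lesssim KT/(\eta L)$. By (16), (17) and Lemma 5,

$$\sum_{t<T}\mathbb E\big[\varepsilon_t^2+L^2\|e_t\|^2\big]\lesssim TK\eta Lr\sigma^2+NG_0^2.$$

Apply Lemma 4 to $x$, and pass from $x_t$ to $w_t$ as above. The last claim follows from $K\le2$ and the choice of $\eta$. □

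## G Proofs of Corollaries 1 and 2

For Corollary 1, apply Lemma 1 and Theorem 1 with the following choices.

| Part | $\bar c$ | $M$ | $K$ |
|---|---|---|---|
| (a) | $2/N$ | $N$ | $2$ |
| (b) | $5/N$ | $3N$ | $15$ |
| (c) | $(\Lambda+6)\theta$ | $1/\theta$ | $\Lambda+6$ |

In each case $\tau\bar c\le2/5$ and $\eta L\sqrt K\le1/100$. In (a) and (b), the choice of $\eta$ gives

$$\frac{N\Delta}{\eta T}+\frac{\eta L\sigma^2}N\le\frac{400NL\Delta}T+2\sigma\sqrt{\frac{L\Delta}T}.$$

In (b), $B=N\zeta^2/T$. In (c), $\eta L\bar c=a_0\theta$, so the sharper form of $B$ applies and $B\le5\zeta^2/\sqrt T$.

For Corollary 2, keep $c_t^j=r_j$ and set $\lambda_j=r_j/\kappa$, $M=\kappa N$ and $\bar c=2/N$. At $\gamma=1$, Assumption 3 was used in three places.

- Inequality (11) needs only $\mathbb E[\pi_t^j\mid\mathcal F_{t-1}]\ge\lambda_jc_{t-1}^j$, which still holds.
- Inequality (17) needs only that client $j$ misses $n$ given consecutive rounds with probability at most $(1-\lambda_j)^n$, which also holds.
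- In Lemma 5, the same tail bound gives $\mathbb E(A_t^j)^2\le2r_j^2/\lambda_j^2=2\kappa^2$, so $\mathbb ER_t^2\lesssim\kappa^2$.

Theorem 1 therefore holds with $K=2\kappa$ and its noise term multiplied by $\kappa$. □

## H Proof of Proposition 1

We use two published results, in which $a>0$ is a universal constant.

*(i) (Carmon et al., 2020; their chain function, rescaled.)* For every $d$ there is an $L$-smooth $F$ on $\mathbb R^d$ with $F(0)-\inf F\le\Delta$ and the following properties. If $w$ is supported on the first $k$ coordinates, then $\nabla F(w)$ is supported on the first $k+1$. If $w_d=0$, then $\|\nabla F(w)\|^2\ge aL\Delta/d$.

*(ii) (Arjevani et al., 2023, Theorem 1 and its proof.)* For $\epsilon^2\le aL\Delta$, there are an $L$-smooth $F$ with gap at most $\Delta$ and an unbiased oracle of variance at most $\sigma^2$ with the following property. Each of the first $aL\Delta\sigma^2/\epsilon^4$ query points of a zero-respecting method satisfies $\mathbb E\|\nabla F\|\ge\epsilon$.

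Give every client the function in (i), with exact gradients, and set $\delta_t=\min\{\tau,t-1\}$. By induction, the model of round $t$ is supported on the first $\lceil t/(\tau+1)\rceil$ coordinates. This is the depth argument of Woodworth et al. (2018). Taking $d=\lceil T/(\tau+1)\rceil+1$ gives a lower bound of order $\min\{L\Delta,(\tau+1)L\Delta/T\}$.

If $\sigma>0$, instead give every client the function and oracle in (ii), with $\delta_t=0$. The server is then a zero-respecting method with query points $w_0,\dots,w_T$. Take $\epsilon^2$ to be a small constant times $\min\{L\Delta,\sigma\sqrt{L\Delta/T}\}$. Then $\mathbb E\|\nabla F(w_t)\|^2\ge\epsilon^2$ for all $t\le T$.

The larger of the two bounds proves the proposition. □
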